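# Patrols Between Equals: A Square-Root Law for Illegal Fishing in Congested Waters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Perry's (2021) quota game, a low-cost state's fishermen encroach on its neighbors. This paper asks what happens when no state has an advantage. For two identical states with one fishery each, the game has exactly one Nash equilibrium at every positive patrol level, and that equilibrium is given explicitly. Below a sharp threshold, each state randomizes over finitely many quotas. As patrols rise from zero, expected rent, biomass and illegal fishing all increase like the square root of the patrol level. The same rate holds for any number of states with one identical fishery each, weak and comparable patrols, and cost gaps that are small relative to that square root, in every equilibrium that leaves no quota idle.

## 1. Introduction

In the East China Sea (ECS), three national fleets can reach one another's waters at little extra cost. Perry (2021) models such a sea as a game. States issue quotas, and each fisherman then goes wherever his rent, net of the costs imposed by patrols, is highest. In the main example China has the lowest costs, issues the most quotas, and is the only state whose fishermen encroach.

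Cost gaps can close, so it is natural to ask whether equals would encroach on each other. One expects that they would not. Without patrols, identical states issue identical quotas and nobody gains by leaving home. Patrols seem only to add a reason to stay.

This paper shows that weak patrols create encroachment between equals. When fishermen cross a patrolled boundary, the hosts earn more per vessel than the intruders, by exactly the patrol cost $\tau$. Each state would therefore like to be the host, which requires issuing fewer quotas than its neighbor. The prize is of order $\tau$, while cutting quotas by $d$ from the unpatrolled equilibrium costs only about $d^2$. The states undercut each other unpredictably over a range of order $\sqrt\tau$, and fishermen cross whenever the quotas differ.

For two identical states with one fishery each, the game is solved at every positive patrol level, including a proof that it has no other equilibrium, symmetric or not. The $\sqrt\tau$ rate is then extended to any number of states with identical fisheries, small cost gaps and weak patrols. That extension covers the equilibria in which all quotas are used, which are shown to exist.

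Section 2 reviews related work, and Section 3 gives the model and theorems. Section 4 applies them to Perry's parameters, and Section 5 concludes. Proofs are in Appendix A.

## 2. Literature Review

Perry (2021) builds on the Gordon-Schaefer model. He proves that the fishermen's subgame has an equilibrium and that all of its equilibria give the same biomasses and utilities. With one fishery per state, he shows that monitoring, controls and surveillance (MCS) is useless against given pure strategies, and he gives conditions for the legal optimum to be an equilibrium. His other equilibria are pure and are found numerically. Mixed equilibria and uniqueness in the overall game are not treated.

The quota game is a Cournot game between markets linked by arbitrage. The closest economic antecedent is Borenstein, Bushnell, and Stoft (2000), where two identical electricity markets are joined by a line of limited capacity. They found that a thin line destroys pure equilibrium and has a disproportionately large effect on prices. Their friction caps the flow between markets, whereas a patrol charges for each unit of it. Vasin and Vasina (2007) study network markets with transmission losses and approximate their equilibria by those of the lossless market. To my knowledge, the mixed equilibrium under a per-unit friction has not been solved.

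The closest mathematical antecedent is Che and Gale (2000). In their contest, the probability of winning is a clipped linear function of the difference in bids, and mixed equilibria sit on finitely many separated mass points. The ladder structure below is the analogue of theirs. Ewerhart and Sun (2018) prove uniqueness for a symmetric logistic contest. In these contests the prizes and bidding costs are given. Here the effective cost of a bid depends on the equilibrium itself, and this is what makes uniqueness difficult. The proof weights and adds equilibrium conditions in the spirit of Rosen (1965), although the game is not concave.

## 3. The Quota Game Between Equals

Each of $n\ge2$ states owns one fishery. As in Perry's first example, the fisheries share a carrying capacity $Z$, growth rate $r$, catchability $q$ and price $p$. Effort $E$ leaves biomass $Z(1-qE/r)$, and a vessel's revenue is $pq$ times biomass. States simultaneously choose quotas $F_k\ge0$ and MCS levels $m_k\ge0$, and positive MCS is costly. A vessel of state $k$ pays $c_k$ at home and $c_k+\beta_kP_i+\beta_mm_k$ in the waters of state $i$, where $P_i$ is a given patrol level.

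Let $\bar c$ be the mean of the $c_k$, and assume $R_0=pqZ-\bar c>0$. Measure rent per vessel in units of $R_0$ and effort in units of $rR_0/(pq^2Z)$. Let $F_{i,k}$ be the effort of state $k$ in fishery $i$, and put

$$E_i=\sum_kF_{i,k},\qquad R_i=1-E_i,\qquad \gamma_k=\frac{c_k-\bar c}{R_0},\qquad \tau_{ik}=\frac{\beta_kP_i}{R_0}\quad(i\ne k).$$

A vessel of state $k$ earns $R_k-\gamma_k$ at home and $R_i-\gamma_k-\tau_{ik}-\beta_mm_k/R_0$ in a foreign fishery $i$. Let $v_k$ be the largest of these rents, or zero if all are negative. In a subgame equilibrium, vessels of state $k$ fish only where they earn $v_k$, and $\sum_iF_{i,k}\le F_k$ with equality if $v_k>0$. Utility $u_k$ is $F_kv_k$ less MCS spending. *Encroachment* is $I=\sum_{i\ne k}F_{i,k}$.

An *equilibrium* means a Nash equilibrium in pure or mixed strategies. The *unpatrolled benchmark* is the Cournot outcome in the pooled sea, with quotas $F_k^0=n\left(\frac1{n+1}-\gamma_k\right)$ and utilities $(F_k^0)^2/n$.

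### 3.1. Two Identical States

Let $n=2$, $\gamma_1=\gamma_2=0$ and $\tau_{12}=\tau_{21}=\tau>0$. The benchmark has quota $2/3$ and utility $2/9$. The legal optimum has quota $1/2$ and utility $1/4$. Define

$$\psi(z)=\sqrt{1+z}+\frac1{\sqrt{1+z}}-2 .$$

For $t>0$, a *$t$-ladder* is a list $\lambda=(\lambda_1,\dots,\lambda_N)$ of positive numbers with sum 1 such that

$$\psi(\lambda_i)-\psi(\lambda_{i+1})=t(\lambda_i+\lambda_{i+1})\quad(i<N),\qquad \psi(\lambda_N)\le t\lambda_N. \tag{1}$$

Its *scale* $s(\lambda)$ is defined by

$$\frac2{s(\lambda)}=\sum_i\frac{\lambda_i(3+\lambda_i)}{\sqrt{1+\lambda_i}}. \tag{2}$$

**Theorem 1. The unique equilibrium.**

For each $\tau>0$ there is exactly one pair $(t,\lambda)$ such that $\lambda$ is a $t$-ladder and $t\,s(\lambda)=\tau$. The game between two identical states has exactly one equilibrium. In it, each state uses no MCS, issues the quota

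$$\frac{s(\lambda)}{\sqrt{1+\lambda_i}}\quad\text{with probability }\lambda_i,$$

and has expected utility $s(\lambda)^2/2$.

If $\tau\ge\tau^*:=\frac32-\sqrt2$, then $N=1$ and this is the legal optimum. If $\tau<\tau^*$, then $N\ge2$, and encroachment occurs exactly when the states draw different quotas.

*Proof.* See Appendix A.

### 3.2. The Effect of Patrols

**Theorem 2. Comparative statics.**

For two identical states, as $\tau$ increases over $(0,\tau^*]$, expected utility and expected biomass strictly increase, and the probability of encroachment strictly decreases.

*Proof.* See Appendix A.

The volume of encroachment behaves differently from its probability.

**Theorem 3. The square-root law.**

For two identical states, put $\varepsilon=\sqrt{\tau/3}$. As $\tau\to0$, the equilibrium has $N=1/(3\varepsilon)+O(1)$ quotas, and

$$\mathbb EI=\tfrac4{15}\varepsilon+O(\tau),\qquad \Pr(I>0)=1-4\varepsilon+O(\tau),$$

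$$\mathbb EF_k=\tfrac23-\tfrac89\varepsilon+O(\tau),\qquad \mathbb Eu_k=\tfrac29+\tfrac8{27}\varepsilon+O(\tau).$$

*Proof.* See Appendix A.

Thus the first patrols raise rent, biomass and illegal fishing together, each with infinite slope.

### 3.3. Many Nearly Equal States

Now let costs, patrols and militias differ, and put $\Delta=\max_k|\gamma_k|$. Call an equilibrium *full-use* if, with probability one, every quota issued is used.

**Theorem 4. The square-root law for $n$ states.**

Fix $n\ge2$ and $\kappa\ge1$. There is a constant $C=C(n,\kappa)$ such that the following hold whenever $0<\tau\le1/C$, $\Delta\le1/C$, and $\tau\le\tau_{ik}\le\kappa\tau$ for all $i\ne k$.

(i) A full-use equilibrium exists. In every such equilibrium, $I\le C(\Delta+\sqrt\tau)$ almost surely.

(ii) Suppose also that $\Delta\le\sqrt\tau/C$. In every full-use equilibrium, each of the following lies between $\sqrt\tau/C$ and $C\sqrt\tau$:

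- expected encroachment;
- the fall in expected total effort from the benchmark, which is proportional to the gain in total biomass;
- the gain in expected total utility over the benchmark.

*Proof.* See Appendix A.

The effect therefore does not need exact symmetry. Fix any factor $H\ge1$ and a sufficiently small $\Delta>0$. Among full-use equilibria, encroachment is at most $2C\Delta$ when $\tau=\Delta^2$. Its expectation is at least $2CH\Delta$ once all patrols are scaled up to $\tau=(2C^2H\Delta)^2$.

## 4. Examples

### 4.1. Example 1: Two South Koreas

Give both states Perry's South Korean parameters (Appendix B), so that $\tau=0.0006P$. The legal optimum then requires about 143 patrol craft per 100,000 square kilometers. The highest observed level that Perry reports is 100. At every positive level up to that one, the game has no pure equilibrium.

At $P=100$, each state issues about 866 quotas with probability 0.83 and about 1081 with probability 0.17. When the draws differ, about 58 vessels cross the boundary.

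### 4.2. Comparative Statics for Example 1

Table 1 gives rounded numerical solutions of (1) and (2). The proofs do not use them.

Table 1
**Equilibrium as Patrols Vary**

| $P$ | $N$ | Mean quota | $\Pr(I>0)$ | $\mathbb EI$ (vessels) | Mean biomass | Utility |
|---|---|---|---|---|---|---|
| limit at 0 | $\infty$ | 1111 | 1 | 0 | 0.889 | 0.370 |
| 10 | 7 | 1044 | 0.81 | 14.0 | 0.956 | 0.390 |
| 30 | 4 | 995 | 0.64 | 18.0 | 1.005 | 0.400 |
| 50 | 3 | 962 | 0.52 | 18.5 | 1.038 | 0.405 |
| 100 | 2 | 903 | 0.28 | 16.4 | 1.097 | 0.411 |
| $\ge143$ | 1 | 833 | 0 | 0 | 1.167 | 0.417 |

Note. Biomass is per fishery, in millions of tons. Utility is per state, in billions of USD.

Ten patrol craft are 7% of what full legality requires, yet they recover about 42% of the lost rent. A tenfold increase from that level leaves expected encroachment higher than before, although both states and both stocks are better off.

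## 5. Conclusion and Future Work

Encroachment in Perry's game needs no asymmetry. Between equals it is a by-product of a contest in restraint, whose prize is supplied by patrols. A count of illegal vessels can therefore rise when enforcement is improving rents and stocks.

Three questions remain open here. For three or more states, the order of the effect is determined but its constant is not. Equilibria with idle quotas are not classified outside the case of two identical states. Finally, states with several fisheries are not treated.

## Appendix A. Proofs of Theorems 1 through 4

Existence will follow from Glicksberg (1952): a game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed equilibrium.

### A.1. Three Lemmas

The first lemma extends Perry's result on MCS to mixed strategies.

**Lemma 1.** With all other choices fixed, $v_k$ is nonincreasing in $m_k$. Hence positive MCS is strictly dominated.

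*Proof.* Use primes for values after an increase in $m_k$, and suppose $v_k'>v_k$. Let $\mathcal A=\{j:v_j'>v_j\}$ and $\mathcal B=\{i:R_i'>R_i\}$. After the increase, each $j\in\mathcal A$ uses all its quotas, and every fishery giving it the rent $v_j'$ lies in $\mathcal B$. In particular $\mathcal B$ is nonempty. Any $j\ne k$ that fished in $\mathcal B$ before the increase lies in $\mathcal A$, and so does $k$. Thus $\sum_{\mathcal B}E_i\le\sum_{\mathcal A}F_j\le\sum_{\mathcal B}E_i'$, which contradicts the definition of $\mathcal B$. ∎

From now on all $m_k=0$.

**Lemma 2.** For each $t>0$ there is exactly one $t$-ladder, and it equals $(1)$ if and only if $t\ge\psi(1)$.

Let $\lambda,\lambda'$ be the ladders for $t<t'$, where $t<\psi(1)$. Then $s(\lambda')>s(\lambda)$. Also $\sum f(\lambda_i')<\sum f(\lambda_i)$ for every smooth strictly concave $f$ on $[0,1]$ with $f(0)=0$.

*Proof.* We have $\psi(0)=0$ and $\psi'(z)=z/\big(2(1+z)^{3/2}\big)$, so $\psi$ is increasing and convex on $[0,1]$. Define $\Theta_t(z)\in[0,z]$ as the solution $z'$ of

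$$\psi(z')+tz'=\max\{0,\psi(z)-tz\}.$$

This map is continuous, nondecreasing in $z$ and nonincreasing in $t$. A $t$-ladder padded with zeros is exactly an orbit of $\Theta_t$ with sum 1.

If $z'>0$, then $t(z+z')=\psi(z)-\psi(z')\le(z^2-z'^2)/4$, so $z-z'\ge4t$. Orbits therefore reach zero in a bounded number of steps. The sum of an orbit is continuous and strictly increasing in its starting point. It is 0 at 0 and at least 1 at 1, so the ladder exists and is unique. The condition for it to equal $(1)$ is read from (1).

If $\lambda_i'\le\lambda_i$, the same holds at all later indices. Hence the partial sums $d_i=\sum_{j\le i}(\lambda_j'-\lambda_j)$ are nonnegative. They do not all vanish, because $\lambda_2>0$ and so $\lambda_1,\lambda_2$ determine $t$. Along the segment $\ell=\lambda+\theta(\lambda'-\lambda)$, $0<\theta<1$, summation by parts gives

$$\frac d{d\theta}\sum_if(\ell_i)=\sum_id_i\,[f'(\ell_i)-f'(\ell_{i+1})].$$

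If $d_i>0$, then $\lambda_{i+1}>0$ and so $\ell_i>\ell_{i+1}$. The derivative is thus negative provided $f'(z)<f'(z')$ whenever $z>z'$ and $z+z'\le1$.

Strictly concave functions have this property. So does the summand of (2), $f(z)=z(3+z)/\sqrt{1+z}$. To see this, put $\alpha=\sqrt{1+z}$, $\beta=\sqrt{1+z'}$ and $\rho=\alpha\beta\le3/2$. Then $f'(z)=\frac32\alpha+\frac1{2\alpha}+\alpha^{-3}$, and

$$\frac{f'(z)-f'(z')}{\alpha-\beta}\le\frac32-\frac1{2\rho}-\frac3{\rho^2}\le-\frac16 .$$

Hence $s(\lambda')>s(\lambda)$. ∎

The next inequality will exclude asymmetric equilibria.

**Lemma 3.** Let $a,b\in(0,1]$, $\alpha=\sqrt{1+a}$, $\beta=\sqrt{1+b}$ and $w=b-a$. Let $s>0$, $s_1=s(1+\eta/2)$ and $s_2=s(1-\eta/2)$. Put

$$x=s_1/\beta,\quad y=s_2/\alpha,\quad L=2s_1(\beta-1)-by,\quad L'=2s_2(\alpha-1)-ax. \tag{3}$$

Then the quantity

$$\Omega=\eta\big[b(L+2s_1+y-3s)-a(L'+2s_2+x-3s)\big]-\tfrac18w(L-L') \tag{4}$$

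is positive unless $\eta=w=0$, in which case it is zero.

*Proof.* Write $\sigma=a+b$, $\rho=\alpha\beta$, $S=\alpha+\beta$, $e=(\alpha-\beta)^2$, and

$$h=1+\sigma-\rho=\rho-1+e=\frac{\sigma+e}2,\qquad g=\frac h{\rho S},\qquad \chi=(\alpha-1)(\beta-1)=1+\rho-S.$$

Expansion gives $ab=\rho^2-1-\sigma$ and

$$a\alpha+b\beta=Sh,\qquad a^2\alpha+b^2\beta=S(h^2+\rho e),$$

$$b\beta-a\alpha=(\beta-\alpha)(h+2\rho),\qquad b^2\beta-a^2\alpha=\sigma(b\beta-a\alpha)-ab(\beta-\alpha).$$

The first displayed identity shows that $h$ is a weighted mean of $a$ and $b$, so $0<h\le1$.

The bracket in (4) is $s_1T-s_2T'-3sw$, where $T=2b\beta-a(1-a)/\beta$ and $T'=2a\alpha-b(1-b)/\alpha$. By the identities, $T+T'=2A$, $T-T'=(3-B)w$ and $L-L'=s(\eta J-gw)$, where

$$A=\frac S{2\rho}\big[(2\rho-1)h+h^2+\rho e\big],\qquad B=g\sigma-\frac{3\chi}S,\qquad J=S-2+\frac12\Big(\frac a\beta+\frac b\alpha\Big).$$

Therefore

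$$\Omega/s=A\eta^2-(B+J/8)\,\eta w+gw^2/8 .$$

Since $A,g>0$, it suffices to prove $(B+J/8)^2<Ag/2$.

*Bound on $Ag$.* We have

$$(2\rho-1)h+h^2+\rho e-\rho^2(h+e)=(\rho-1)\big[(2-\rho)h-(\rho-1)e\big]+e^2 .$$

This is nonnegative, because $h\ge\rho-1$ and because $h\le1$ gives $2-\rho\ge e$. Hence $Ag\ge h(h+e)/2$.

*Bounds on $B$.* Since $\sigma=e+2(\rho-1)$,

$$B=ge+\frac h4+\frac{h\zeta-3\chi}S,\qquad\text{where }\zeta=2-\frac2\rho-\frac S4 .$$

From $(\sqrt2-\alpha)(\sqrt2-\beta)\ge0$ we get $S\le(2+\rho)/\sqrt2$, so $\frac{11}4S<1.945(2+\rho)$. Thus

$$3\chi-\zeta=1+3\rho+\frac2\rho-\frac{11}4S>1.055\rho+\frac2\rho-2.89\ge2\sqrt{2.11}-2.89>0,$$

and $h\zeta<3h\chi\le3\chi$. Next, $h\le1$ gives $\rho\ge\sigma$, so $S^2=2+\sigma+2\rho\ge4\sigma$. Hence $g=(a/\beta+b/\alpha)/S^2\le1/4$. Together these give $B<(h+e)/4$. In the other direction, $\chi\le ab/4\le\sigma/8\le h/4$ gives $B\ge-3h/8$.

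*Conclusion.* Since $S-2\le\sigma/2$, we have $0\le J\le\sigma=2h-e$. So $|B+J/8|<h/2+e/8$. As $e\le2h$,

$$(B+J/8)^2<(h/2+e/8)^2\le h(h+e)/4\le Ag/2 .\qquad∎$$

### A.2. Proof of Theorem 1

**Step 1. Reduction to quotas in $[1/2,1]$.**

Let $K(d)=\max\{-\tau,\min\{d,\tau\}\}$. For quotas $x,y\in[0,1]$, the subgame gives

$$I=\tfrac12\max\{0,|x-y|-\tau\},\qquad v_1(x,y)=1-\tfrac12\big(x+y+K(x-y)\big). \tag{5}$$

Against any $y\ge0$, the quota $1/2$ earns a rent of at least $\min\{1/2,\tau\}$. Indeed, either no foreigner enters and $R_1\ge1/2$, or one does and $R_1\ge\tau$. So equilibrium utilities are positive.

Suppose $x>1$ and $v_1>0$. Since $E_1\le1$, some of state 1's vessels are abroad, and so all of state 2's fish at home. Then $R_2=v_1+\tau$ and $R_1=v_1$, which gives $v_1=1-(x+y+\tau)/2$. In particular $y+\tau<1$, so this formula also holds at $x=1$, where $xv_1$ is strictly larger.

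Thus, against each $y$, a quota above 1 earns either zero or strictly less than the quota 1. Such quotas are never played in equilibrium, and any equilibrium of the game on $[0,1]^2$ is an equilibrium of the full game. By Glicksberg's theorem, an equilibrium exists. By (5), $xv_1$ is strictly increasing on $[0,1/2]$ for every $y\le1$, so equilibrium quotas lie in $[1/2,1]$.

Fix an equilibrium with random quotas $X,Y$, means $\mu_1,\mu_2$, and utilities $s_1^2/2$ and $s_2^2/2$, where $s_k>0$. For $x,y\in[1/2,1]$,

$$xv_1(x,y)\le xv_1(x,\tfrac12)\le x(\tfrac34-\tfrac x2)\le\tfrac9{32},$$

so $s_k\le3/4$. State 1's optimality says that

$$\Gamma_1(x):=\frac{s_1^2}x+x+\mathbb EK(x-Y)+\mu_2-2\ge0\quad\text{on }(0,1],$$

with equality on the support of $X$. Define $\Gamma_2$ symmetrically. Since $\Gamma_k$ strictly increases on $[s_k,1]$, state $k$'s support lies in $[1/2,s_k]$.

**Step 2. The supports form a finite ladder.**

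The only concave kink of $K$ is at $\tau$. Let $x<x'$ be support points of $X$. If $Y+\tau$ had no mass in $(x,x')$, then $\Gamma_1$ would be strictly convex on $[x,x']$ and hence negative inside it. So $Y$ has a support point in $(x-\tau,x'-\tau)$.

Let $n_k(z)$ count state $k$'s support points in $(-\infty,z]$. We have shown that $n_1(z)\le1+n_2(z-\tau)$, and the same holds with the states exchanged. By induction both supports are finite.

List them as $x_1<x_2<\cdots$ and $y_1<y_2<\cdots$. The same counting shows that if $x_{j+1}$ exists, then $y_j$ exists and $y_j+\tau<x_{j+1}$, and symmetrically. So for $i\ne j$, the points $x_i$ and $y_j$ are more than $\tau$ apart and are ordered by index. Also $|x_i-y_i|\ne\tau$, since otherwise $\Gamma_1$ or $\Gamma_2$ would have a concave kink at an interior minimum.

Call $(x_i,y_i)$ a *shared rung* if $|x_i-y_i|<\tau$. Call every other support point a *lone rung*. Near a lone rung of state 1, $\mathbb EK(x-Y)$ is constant, so $\Gamma_1'=0$ forces $x=s_1$. Each state therefore has at most one lone rung, namely its largest quota $s_k$.

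Number all rungs in increasing order. The shared rungs come first, followed by at most two lone rungs. Let $a_i$ and $b_i$ be the masses that $X$ and $Y$ put on rung $i$, and let $w_i=b_i-a_i$. For any list $z$, write $\hat z_i=\sum_{j<i}z_j-\sum_{j>i}z_j$, and note that $\sum_iz_i\hat z_i=0$. Define

$$L_i=2-\mu_2-2s_1-\tau\hat b_i,\qquad L_i'=2-\mu_1-2s_2-\tau\hat a_i .$$

With $x_i,y_i$ now denoting the quotas on rung $i$, and terms of zero mass omitted,

$$\sum_ib_i(L_i+2s_1+y_i)=2=\sum_ia_i(L_i'+2s_2+x_i),\qquad \sum_iw_i(L_i-L_i')=0. \tag{6}$$

On a shared rung, $\Gamma_1'(x_i)=0$ gives $s_1^2/x_i^2=1+b_i$. Also $\mathbb EK(x_i-Y)=b_i(x_i-y_i)+\tau\hat b_i$. Substituting these into $\Gamma_1(x_i)=0$, and doing the same for state 2, shows that (3) holds on every shared rung.

**Step 3. The equilibrium is symmetric.**

Assume without loss of generality that $\delta=s_1-s_2\ge0$. Put $s=(s_1+s_2)/2$ and $\eta=\delta/s$. Since $s_k\in[1/2,3/4]$, we have $\eta\le2/5$. Define $\Omega_i$ on every rung by formula (4), using $L_i$ and $L_i'$. By (6),

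$$\sum_i\Omega_i=0 .$$

We claim that each $\Omega_i\ge0$, strictly if $\eta>0$. On shared rungs this is Lemma 3.

*A lone rung of state 1.* Here $\Gamma_1(s_1)=0$ gives $L_i=0$. The inequalities $\Gamma_2(s_1)\ge0$ and $\mathbb EK(s_1-X)\le\tau\hat a_i$ give $L_i'\le\delta^2/s_1$. Therefore

$$\Omega_i=a_i\Big[\frac{\eta\delta}2-\Big(\eta+\frac18\Big)L_i'\Big]\ge\frac{a_i\delta^2}{s_1}\Big(\frac38-\frac{3\eta}4\Big).$$

The claim follows because $\eta\le2/5$.

*A lone rung of state 2.* In the same way, $L_i'=0$, $L_i\le\delta^2/s_2$ and

$$\Omega_i=b_i\Big[\frac{\eta\delta}2+\Big(\eta-\frac18\Big)L_i\Big].$$

If $\eta\le1/8$, this is at least $b_i\delta^2\big(\frac1{2s}-\frac1{8s_2}\big)$, and the claim follows because $4s_2>s$.

Suppose $\eta>1/8$. If this rung were the highest, we would have $s_2>\mu_1+\tau$, and $L_i'=0$ would read $2s_2=2-\mu_1-\tau$. Then $s_2>2/3$, so $\eta<2/17$, a contradiction. Hence state 1 has a lone rung above this one, and $L_{i+1}=0$. This gives $L_i=\tau b_i>0$, so again $\Omega_i>0$.

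The claim forces $\eta=0$ and every $\Omega_i=0$. By Lemma 3, $a_i=b_i$ on shared rungs, and then $x_i=y_i$ by (3). Any remaining masses are equal and both sit at $s$, so they would form a shared rung. Thus there are no lone rungs, and $X$ and $Y$ have the same law.

**Step 4. Identification.**

Write $\lambda_i=a_i=b_i$, and let $\mu$ be the common mean. By (3), $x_i=s/\sqrt{1+\lambda_i}$ and $L_i=s\psi(\lambda_i)$. By definition, $L_i-L_{i+1}=\tau(\lambda_i+\lambda_{i+1})$. The inequality $\Gamma_1(s)\ge0$ gives $2-\mu-2s\le\tau$, so $L_N\le\tau\lambda_N$. Hence $\lambda$ is a $t$-ladder with $t=\tau/s$. The first identity in (6) says that $s=s(\lambda)$.

By Lemma 2, $t\,s(\lambda)$ is strictly increasing in $t$. So the pair $(t,\lambda)$ is unique, and so is the equilibrium. Both exist by Step 1.

We have $N=1$ exactly when $t\ge\psi(1)$. In that case $s=1/\sqrt2$ and the quota is $1/2$, so the threshold is $\psi(1)/\sqrt2=\tau^*$. Distinct rungs are more than $\tau$ apart, so (5) gives the last assertion. ∎

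### A.3. Proof of Theorem 2

As $\tau$ increases over $(0,\tau^*]$, $t$ increases within $(0,\psi(1)]$. By Lemma 2, utility $s^2/2$ increases. Taking $f(z)=-z^2$ shows that $\Pr(I>0)=1-\sum\lambda_i^2$ decreases.

By symmetry, expected effort in each fishery is the mean quota $\mu$. By (2),

$$\frac2\mu=2+\frac{\sum_i\lambda_i\sqrt{1+\lambda_i}}{\sum_i\lambda_i/\sqrt{1+\lambda_i}} .$$

The function $z\sqrt{1+z}$ is strictly convex, and $z/\sqrt{1+z}$ is strictly concave. By Lemma 2, the numerator increases and the denominator decreases. So $\mu$ falls and biomass rises. All of these changes are strict. ∎

### A.4. Proof of Theorem 3

Since $s\in[1/2,3/4]$, $t$ has the same order as $\tau$. Put $\omega=(1+\lambda_1)^{3/2}\le2^{3/2}$. On $[0,\lambda_1]$ we have $z/(2\omega)\le\psi'(z)\le z/2$. So (1) gives $4t\le\lambda_i-\lambda_{i+1}\le4t\omega$ and $\lambda_N\le4t\omega$. Hence

$$4t(N-i)\le\lambda_i\le4t\omega(N-i+1),\qquad 2tN(N-1)\le1\le2t\omega N(N+1).$$

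It follows in turn that $N=O(t^{-1/2})$, $\lambda_1=O(\sqrt t)$ and $\omega=1+O(\sqrt t)$. Therefore

$$N=(2t)^{-1/2}+O(1),\qquad \lambda_i=\frac2N\Big(1-\frac iN\Big)+O(t),\qquad \sum_i\lambda_i^2=\frac4{3N}+O(t).$$

Expanding (2) gives $2/s=3-\frac12\sum\lambda_i^2+O(t)$. So $t=\frac32\tau\,(1+O(\sqrt\tau))$ and $N=1/(3\varepsilon)+O(1)$. Consequently

$$\sum_i\lambda_i^2=4\varepsilon+O(\tau),\qquad s=\tfrac23+\tfrac49\varepsilon+O(\tau),\qquad x_i=s-\tfrac13\lambda_i+O(\tau).$$

These give the formulas for $\Pr(I>0)$, $\mathbb Eu_k=s^2/2$ and $\mathbb EF_k=\sum\lambda_ix_i$. Finally, by (5) and a Riemann sum,

$$\mathbb EI=\frac16\sum_{i,j}\lambda_i\lambda_j|\lambda_i-\lambda_j|+O(\tau)=\frac1{3N}\int_0^1\!\!\int_0^14zz'|z-z'|\,dz\,dz'+O(\tau).$$

The integral equals $4/15$, which completes the proof. ∎

### A.5. Proof of Theorem 4

Implied constants, and positive constants written $c$, depend only on $n$ and $\kappa$. Take $\tau$ and $\Delta$ small. Let $\bar F$ be the mean quota, and put

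$$z=F-F^0,\qquad D=\max_j|F_j-\bar F|,\qquad u_k^0=F_k(1-\gamma_k-\bar F),\qquad \pi_k=v_k-(1-\gamma_k-\bar F).$$

Then $u_k=u_k^0+F_k\pi_k$ and $\partial u_k^0/\partial F_k=-(z_k+\sum_jz_j)/n$. The estimates below hold for every subgame equilibrium.

**Step 1. Facts about the subgame.**

(a) Total effort is at most $n(1+\Delta)\le2n$. Since $\max_iR_i\ge1-\bar F$, we always have $\pi_k\ge-\kappa\tau$.

(b) Suppose all quotas are used. Nobody in the most heavily fished waters wishes to move, so $\max R_i-\min R_i\le\kappa\tau$. Hence $|E_i-\bar F|\le\kappa\tau$, and $|\pi_k|\le\kappa\tau$ whenever $F_k>0$. Moreover,

$$D-\kappa\tau\le I\le n^2(D+\kappa\tau). \tag{7}$$

The lower bound holds because $I\ge|F_j-E_j|$ for each $j$. For the upper bound, note that vessels move only to fisheries with strictly higher $R_i$. No vessel enters the set $\{j:R_j\le R_k\}$ from outside, and all of state $k$'s encroachers leave it. Their number is therefore at most $\sum_j|F_j-E_j|$.

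(c) Suppose some quota is idle. Then some $v_j=0$, so $1-\bar F\le\max R_i\le\Delta+\kappa\tau$, and every utility is $O(\Delta+\tau)$. In particular, all quotas are used on the box

$$\mathcal Q=\Big\{F:\ \Big|F_k-\frac n{n+1}\Big|\le\frac1{2n+2}\ \text{ for all }k\Big\}.$$

(d) Let $F,F'\in\mathcal Q$. If $F_{i,k}>0$, then $v_k-v_k'\le R_i-R_i'$, and the reverse holds if $F_{i,k}'>0$. Weighting by these efforts and summing gives

$$\sum_k(v_k-v_k')(F_k-F_k')\le-\sum_i(E_i-E_i')^2\le-n(\bar F-\bar F')^2 .$$

Since rents are bounded, efforts and utilities are continuous on $\mathcal Q$. Varying only $F_k$ shows that $\pi_k$ is nonincreasing in $F_k$ there.

**Step 2. Localization and existence.**

Consider either a full-use equilibrium or an equilibrium of the game restricted to $\mathcal Q$. Let each state, separately, replace $F_k$ by $F_k-z_k/2$. The changes in the $u_k^0$ add up to

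$$\frac1{4n}\sum_kz_k^2+\frac1{2n}\Big(\sum_kz_k\Big)^2 .$$

By (a) and (b), the true gains add up to at least this amount less $O(\tau)$. No deviation is profitable, so $\mathbb E\sum z_k^2=O(\tau)$.

Against the others' strategies, the expectation of $u_k^0$ at quota $x$ is a constant minus $(x-\xi_k)^2/n$, where

$$\xi_k=F_k^0-\tfrac12\sum_{j\ne k}\mathbb Ez_j=F_k^0+O(\sqrt\tau).$$

Comparing each quota played with $\xi_k$, using (a) and (b) again, gives $z_k=O(\sqrt\tau)$ almost surely. Then $D=O(\Delta+\sqrt\tau)$, and (7) gives the bound in (i).

The restricted game has an equilibrium by (d) and Glicksberg's theorem. Its utilities are $(F_k^0)^2/n+O(\sqrt\tau)$. A deviation outside the box is at distance at least $1/(4n+4)$ from $F_k^0$. In each realization it earns either at most $(F_k^0)^2/n-c+O(\sqrt\tau)$, by (b), or $O(\Delta+\tau)$, by (c). It is therefore unprofitable, which proves (i).

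**Step 3. Lower bound on encroachment.**

Assume $\Delta\le\sqrt\tau$. At any profile within $O(\sqrt\tau)$ of $F^0$, (7) shows that every state has vessels at home. There $\pi_k=R_k-\frac1n\sum_iR_i$, so $\sum_k\pi_k=0$. Choose a state $k$ with $\mathbb E\pi_k\le0$. Let it lower every quota it plays by

$$\theta=n\big[(4\kappa+2)\,\mathbb ED+2\kappa\tau\big]=O(\sqrt\tau),$$

and use primes for the result.

By Markov's inequality, $D\le(4\kappa+2)\mathbb ED$ with probability at least $1-1/(4\kappa+2)$. On that event, each $j\ne k$ has $F_j\ge\bar F'+2\kappa\tau>E_j'$. It therefore has vessels abroad, in a fishery with $R_i'\ge R_j'+\tau$. So $R_k'$ is the maximum and exceeds every other $R_j'$ by at least $\tau$, which gives $\pi_k'\ge\tau/2$. Off that event, $\pi_k'\ge-\kappa\tau$. Hence $\mathbb E\pi_k'\ge\tau/4$.

The derivative of $u_k^0$ is $O(\sqrt\tau)$ along the deviation, so the expected gain is at least

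$$\frac n{n+1}\cdot\frac\tau4-O(\tau^{3/2})-O(\theta\sqrt\tau).$$

This cannot be positive. Thus $\theta\ge c\sqrt\tau$, and so $\mathbb ED\ge c\sqrt\tau$. By (7), $\mathbb EI\ge c\sqrt\tau$.

**Step 4. Effort and utility.**

Let $G=-\sum_k\mathbb Ez_k=O(\sqrt\tau)$ be the fall in total effort. By (b) and (d), playing $x>\xi_k$ in the box instead of $\xi_k$ gains at most $(x-\xi_k)\kappa\tau-(x-\xi_k)^2/n$. Hence $F_k\le\xi_k+n\kappa\tau$ almost surely. Since $\xi_k-\mathbb EF_k=(G-\mathbb Ez_k)/2$,

$$\sum_k\mathbb E|F_k-\xi_k|\le\sum_k(\xi_k-\mathbb EF_k)+O(\tau)=\frac{n+1}2\,G+O(\tau).$$

In particular $G\ge-O(\tau)$. The same relations show in turn that $\mathbb Ez_k$, $\xi_k-F_k^0$ and $\mathbb E|z_k|$ are $O(|G|+\tau)$. Therefore

$$c\sqrt\tau\le\mathbb ED=O(|G|+\tau+\Delta).$$

When $\tau$ and $\Delta/\sqrt\tau$ are small enough, this forces $G\ge c\sqrt\tau$.

Finally, $\sum_ku_k=n\bar F(1-\bar F)-\sum_k\gamma_kF_k+O(\tau)$. Expanding about $F^0$ shows that the expected gain over the benchmark is $\frac{n-1}{n+1}G+O(\tau)$. This proves (ii). ∎

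## Appendix B. Comments on Parameter Selection

Section 4 uses South Korea's values from Perry's first example: $Z=2$, $r=0.4$, $q=0.0002$, $p=3$, $c_k=200\times10^{-6}$ and $\beta_k=6\times10^{-7}$. Then $R_0=10^{-3}$, one unit of effort is $5000/3$ vessels, and one unit of utility is $5/3$ billion USD. The values are illustrative. As in Perry's model, patrol levels are given and their cost is not deducted from utility.

## References

Borenstein, S., J. Bushnell, and S. Stoft. 2000. "The Competitive Effects of Transmission Capacity in a Deregulated Electricity Industry." *RAND Journal of Economics* 31: 294–325.

Che, Y.-K., and I. Gale. 2000. "Difference-Form Contests and the Robustness of All-Pay Auctions." *Games and Economic Behavior* 30: 22–43.

Ewerhart, C., and G.-Z. Sun. 2018. "Equilibrium in the Symmetric Two-Player Hirshleifer Contest: Uniqueness and Characterization." *Economics Letters* 169: 51–54.

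Glicksberg, I. L. 1952. "A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points." *Proceedings of the American Mathematical Society* 3: 170–174.

Perry, M. 2021. "Fisheries Management in Congested Waters: A Game-Theoretic Assessment of the East China Sea." arXiv:2110.13966.

Rosen, J. B. 1965. "Existence and Uniqueness of Equilibrium Points for Concave N-Person Games." *Econometrica* 33: 520–534.

Vasin, A., and P. Vasina. 2007. "Electricity Markets Analysis and Design." *RIMS Kôkyûroku* 1557.
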